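\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\un}{u_{\mathrm n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\title{Worst-Case Sensitivity of Safety Filters That Act Only Near the Boundary: A Sharp Law for Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter should leave a learned controller alone until the state is close to the boundary of the safe set. We determine what this costs in closed-loop sensitivity for a chain of $r$ integrators with bounded input and a lower bound on the output. The policy is any Lipschitz feedback with an equilibrium on the constraint boundary, plus a small command. For $r\ge3$, every deterministic causal filter that intervenes only in an annulus of small width $a$ along the boundary of the maximal safe set can be driven, by some command, to turn an initial error of $\exp(-cTa^{-1/r})$ into an output error of fixed size within time $T$. This includes sampled-data filters and filters with memory. An explicit continuous-time filter attains the order of the exponent. For $r=2$ the same law holds for filters that only push away from the boundary, whereas a new filter with memory has output sensitivity independent of $a$. The lower bound for $r\ge3$ extends, on short horizons, to single-input minimum-phase nonlinear systems under linearizing feedback.
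\end{abstract}

\section{Introduction}

Learned controllers are cheap to evaluate, but they seldom come with a proof of constraint satisfaction. They are therefore deployed behind a safety filter, which replaces the learned input when a violation threatens \cite{hsu}. The usual design goal is to make the filter intervene as late as possible.

Differentiable predictive control (DPC) trains a policy by differentiating closed-loop rollouts \cite{dpc}, and related methods differentiate rollouts that contain the filter \cite{chen}. Such gradients lose their value when nearby rollouts separate quickly \cite{suh}. So does any prediction based on simulation. The sensitivity of the filtered loop thus matters along with its safety.

Control barrier functions are the standard way to build filters \cite{ames}, and they have been extended to high relative degree \cite{xiao} and bounded inputs \cite{breeden}. The associated quadratic program (QP) can create unwanted equilibria and limit cycles \cite{mestres}, destabilize internal dynamics \cite{choi}, and reduce stability margins \cite{mousavi}. These findings concern particular filter structures. They leave open whether a better design would behave well.

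Shaw Cortez, Drgo\v na, Tuor, Halappanavar and Vrabie \cite{source} coupled DPC with a sampled-data filter that acts only in a thin annulus around the boundary of the safe set. Their construction has relative degree one, and they propose higher order as the next step. Least-restrictive filters \cite{hsu} and their sampled-data versions \cite{borquez} follow the same pattern on the maximal safe set. We ask whether such a filter, however it is designed inside the annulus, can keep a higher-order loop predictable.

The first contribution is a negative answer for integrator chains of order $r\ge3$ (Theorem~\ref{thm:lower}). It holds in the worst case over small commands, for every Lipschitz policy with an equilibrium on the constraint boundary, including stabilizing policies. The second contribution is a pair of continuous-time filters that complete the picture (Theorem~\ref{thm:upper}). For an annulus of small width $a$ and a horizon $T$ bounded away from zero, the least achievable logarithm of the worst-case output sensitivity is as follows.
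\begin{center}
\begin{tabular}{lcc}
\toprule
 & one-sided filters & all filters\\
\midrule
$r=1$ & at most $O(T)$ & at most $O(T)$\\
$r=2$ & $\Theta(Ta^{-1/2})$ & at most $O(T)$\\
$r\ge3$ & $\Theta(Ta^{-1/r})$ & $\Theta(Ta^{-1/r})$\\
\bottomrule
\end{tabular}
\end{center}
A one-sided filter only pushes away from the boundary, as a barrier QP does on this plant. We also give a fixed, stable tracking loop with a sinusoidal reference in which small errors grow to a fixed size under every filter of small enough width (Section~\ref{sec:example}).

The closest earlier results come from nonsmooth mechanics. Grazing impacts produce square-root singularities that can destabilize periodic orbits \cite{nordmark}, and accumulating impacts can destroy uniqueness under smooth forcing \cite{schatzman,ballard}. Both ideas guide the constructions below. Unilateral constraints of arbitrary relative degree are studied in \cite{acary}. All of these works prescribe the law at the boundary and allow impulses. Here the input is bounded and the designer is free to choose the law. To our knowledge, no lower bound valid for all such choices was known.

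\subsubsection*{Notation}
For a scalar function $e$, let $\bar e=(e,\dot e,\dots,e^{(r-1)})$. Taylor polynomials have degree at most $r-1$. For $x=(x_0,\dots,x_{r-1})$, let $|x|=\max_i|x_i|$ and $\|x\|_\lambda=\max_i\lambda^i|x_i|$. We write $s^\pm=\max\{\pm s,0\}$. The function $\chi:\R\to[0,1]$ is fixed and smooth, with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[3/4,\infty)$. The letter $C$ denotes constants that may change from line to line.

\section{Background}

Consider the plant and constraint
\begin{equation}\label{eq:plant}
y^{(r)}=u,\qquad |u|\le M,\qquad y\ge0,
\end{equation}
with state $x=\bar y$ and measurable input $u$. Fix a braking level $\beta\in(0,M]$. As in \cite{breeden}, the barrier function is the lowest output reached under constant braking:
\begin{equation}\label{eq:h}
h(x)=\min_{\tau\ge0}\Big\{\sum_{i<r}x_i\frac{\tau^i}{i!}+\beta\frac{\tau^r}{r!}\Big\}.
\end{equation}
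It is concave, hence locally Lipschitz. It satisfies $h(x)\le x_0$, and it does not decrease while $u\ge\beta$. The safe set is $\mathcal C=\{h\ge0\}$. For $\beta=M$ this is the maximal safe set. Smaller values of $\beta$ describe designs that keep some control authority in reserve.

The nominal input is
\[
\un(x,t)=\sat\big(\pi(x)+w(t)\big),
\]
where $\sat$ clips to $[-M,M]$ and the policy $\pi$ is $\Lambda$-Lipschitz for $|\cdot|$. The command $w:[0,\infty)\to\R$ is continuous; it may be the feedforward term of a tracking controller. A trajectory with $u=\un$ is called \emph{unfiltered}.

\begin{definition}\label{def:filter}
Let $a,\rho\ge0$. A trajectory of $y^{(r)}=u$, $|u|\le M$, is \emph{filtered} if $y\ge0$ and
\begin{equation}\label{eq:pass}
|u(t)-\un(x(t),t)|\le\rho\quad\text{a.e.\ where }h(x(t))>a.
\end{equation}
It is \emph{one-sided} if also $u\ge\un-\rho$ a.e.

A \emph{filter of width $a$ and tolerance $\rho$} assigns a filtered trajectory on $[0,T]$ to each command and each $x(0)\in\mathcal C$ with $|x(0)|\le1$. It must be causal: the trajectory on $[0,t]$ depends only on $x(0)$ and $w|_{[0,t]}$. The filter is one-sided if all its trajectories are.
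\end{definition}

Nothing is assumed about the rule used where $h\le a$. It may be discontinuous, have memory, and exploit full knowledge of $\pi$. The tolerance accommodates sample-and-hold errors. Given $\bar w>0$, the \emph{sensitivity} of a filter is
\[
\Sigma=\sup\frac{|y(t)-\tilde y(t)|}{|x(0)-\tilde x(0)|}.
\]
The supremum is over $t\le T$, commands with $|w|\le\bar w$, and pairs of distinct initial states, both driven by the same command.

\section{A Lower Bound for Every Filter}

We first show that correcting a grazing violation of depth $D$ changes $y^{(r-1)}$ by an amount of order $D^{1/r}$, and that the filter cannot undo this change before leaving the annulus. We then construct a command that repeats the event. Two elementary estimates are needed.

\begin{lemma}\label{lem:free}
There is $C_0=C_0(r)\ge1$ with the following properties. Every polynomial $p$ of degree less than $r$ satisfies, for all $t_0$ and $\lambda>0$,
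\begin{equation}\label{eq:poly}
\max_{[t_0+2\lambda,\,t_0+3\lambda]}|p|\ge\|\bar p(t_0)\|_\lambda/C_0.
\end{equation}
Next, let $\lambda\le\lambda_0:=(1+2C_0^2\Lambda)^{-1}$ and $0\le t-t_0\le5\lambda$. Suppose $|e^{(r)}|\le\Lambda|\bar e|+\rho$ a.e.\ on $[t_0,t]$. Let $p$ be the Taylor polynomial of $e$ at $t_0$ and $n=\|\bar e(t_0)\|_\lambda$. Then
\begin{gather}
\|\bar e(t)-\bar p(t)\|_\lambda\le C_0(\Lambda\lambda n+\rho\lambda^r),\label{eq:free1}\\
\frac{n}{2C_0}-C_0\rho\lambda^r\le\|\bar e(t)\|_\lambda\le2C_0n+C_0\rho\lambda^r.\label{eq:free2}
\end{gather}
\end{lemma}
\begin{proof}
Rescale time by $\lambda$. Equivalence of norms on polynomials gives \eqref{eq:poly} and $n/C_0\le\|\bar p(t)\|_\lambda\le C_0n$. We have $\lambda^r|e^{(r)}|\le\Lambda\lambda\|\bar e\|_\lambda+\rho\lambda^r$ with $\Lambda\lambda\le1$, so Gr\"onwall's inequality gives \eqref{eq:free1}. Since $C_0\Lambda\lambda\le1/(2C_0)$, \eqref{eq:free2} follows.
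\end{proof}

Put $\mu=\beta/2$. A \emph{reference on $[t_0,t_1]$} is a function $z$ on $[t_0,\infty)$ with $|z^{(r)}|\le\mu$ that is unfiltered on $[t_0,t_1]$. For a filtered $y$ we write $e=y-z$, and $E_t$ for the Taylor polynomial of $e$ at $t$. By \eqref{eq:pass}, Lemma~\ref{lem:free} applies to $e$ on subintervals of $[t_0,t_1]$ where $h>a$.

\begin{lemma}\label{lem:h}
For any reference,
\begin{equation}\label{eq:h1}
h(x(t))\ge\inf_{s\ge t}\Big\{z(s)+\frac{\mu(s-t)^r}{r!}+E_t(s)\Big\}.
\end{equation}
If $\lambda^ie^{(i)}(t)\ge-m$ for all $i<r$, with $0\le6\,r!\,m\le\mu\lambda^r$, then
\begin{equation}\label{eq:h2}
h(x(t))\ge\inf_{s\ge t}\Big\{z(s)+\frac{\mu(s-t)^r}{2\,r!}\Big\}-3m.
\end{equation}
\end{lemma}
\begin{proof}
For $s\ge t$, the Taylor polynomial of $z$ at $t$ is at least $z(s)-\mu(s-t)^r/r!$. Substitution in \eqref{eq:h} gives \eqref{eq:h1}. For \eqref{eq:h2}, use $E_t(s)\ge-3m(1+(s-t)^r/\lambda^r)$.
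\end{proof}

We often combine these lemmas by \emph{continuation}. While $h>a$, Lemma~\ref{lem:free} bounds $e$. If Lemma~\ref{lem:h} then bounds $h$ below by a constant larger than $a$, continuity shows that $h>a$ on the whole interval.

The next lemma is the core of the argument. It is stated in units where the violation has size of order one.

\begin{lemma}\label{lem:impulse}
Let $r\ge2$ and $b,B,S>0$ with $\mu S^r/r!>B$. There is $\eps_1>0$ for which the following holds. Let $\phi$ be a function on $[-S,S]$, with $\bar\phi$ absolutely continuous and Taylor polynomials $\Phi_t$, such that
\begin{enumerate}
\item[i)] $|\phi^{(r)}|\le2M$, $\phi(0)\ge0$, $-B\le\phi(-S)\le-b$, and $|\phi^{(i)}(-S)|\le\eps_1$ for $0<i<r$;
\item[ii)] $|\phi^{(r)}(t)|\le\eps_1$ for a.e.\ $t$ at which
\[
\inf_{s\ge t}\Big\{\frac{\min\{s^2,1\}}{\eps_1}+\frac{\mu(s-t)^r}{r!}+\Phi_t(s)\Big\}>\eps_1.
\]
\end{enumerate}
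Then $\phi^{(r-1)}(S)\ge\frac\mu2(r!\,b/\mu)^{1/r}$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\eps_1\to0$. A subsequence converges in $C^{r-1}$ to a function $\phi$ with $|\phi^{(r)}|\le2M$, $\phi(0)\ge0$ and $\bar\phi(-S)=(-b',0,\dots,0)$, where $b\le b'\le B$. For $t\le0$ define
\[
G(t)=\mu|t|^r/r!+\Phi_t(0).
\]
Differentiation gives
\begin{equation}\label{eq:G}
\dot G(t)=(\phi^{(r)}(t)-\mu)\,|t|^{r-1}/(r-1)!.
\end{equation}

Along the subsequence, $\mu(s-t)^r/r!+\Phi_t(s)$ is uniformly bounded below for $s\ge t$ and converges locally uniformly. The first term in ii) tends to infinity away from $s=0$. So the inequality in ii) eventually holds on each compact subset of $(0,S]\cup\{t<0:G(t)>0\}$. Hence the limit has $\phi^{(r)}=0$ a.e.\ on this set.

Since $G(-S)>0$, we have $\phi\equiv-b'$ up to the first zero of $G$, which is $t'=-(r!\,b'/\mu)^{1/r}$. By \eqref{eq:G}, $G$ decreases wherever it is positive, so $G\le0$ on $[t',0]$. But $G(0)=\phi(0)\ge0$. Thus $G(0)=0$, and $G(t)=O(|t|^r)$ by \eqref{eq:G}. Dividing \eqref{eq:G} by $|t|^{r-1}$ and integrating by parts gives
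\[
\int_{t'}^0(\phi^{(r)}-\mu)\,dt=-(r-1)(r-1)!\int_{t'}^0\frac{G(t)}{|t|^r}\,dt\ge0.
\]
Therefore $\phi^{(r-1)}(S)=\phi^{(r-1)}(0)\ge\mu|t'|$. This is at least twice the claimed bound, a contradiction.
\end{proof}

No sign condition was placed on the correction $\phi^{(r)}$. Its net impulse is positive because corrections are allowed only in the annulus. We now return to physical units.

\begin{lemma}\label{lem:passage}
Given $b,A_0>0$, there are $S\ge1$ and $\gamma,C_1,\eps>0$, depending only on $r,M,\beta,\Lambda,b,A_0$, with $S\eps\le1$ and the following property. Let $L\le\lambda_0/3$, $t_1=t_0+5L$ and $t_*\in[t_0+2L,t_0+3L]$. Let $z$ be a reference on $[t_0,t_1]$ with $\delta:=z(t_*)\ge0$ and
\begin{equation}\label{eq:dip}
z(s)\ge\delta+A\min\{(s-t_*)^2,L^2\},\qquad s\ge t_0.
\end{equation}
Let $y$ be filtered on $[t_0,t_1]$, with $\|\bar e(t_0)\|_L\le D=\ell^r$ and
\[
0<\ell\le\eps L,\qquad a\le\eps D,\qquad\rho L^r\le\eps D.
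\]
Assume one of the following:
\begin{enumerate}
\item[I)] $r\ge3$ and $\ell L^{r-3}\le\eps A$;
\item[II)] $r=2$, $A\ge A_0$, $\Lambda L^3\le\eps D$, and $y$ is one-sided.
\end{enumerate}
Put $t_\pm=t_*\pm S\ell$. Then
\begin{enumerate}
\item[a)] $h(x(t))>a$ on $[t_0,t_-]\cup[t_+,t_1]$, and $\|\bar e(t_+)\|_\ell\le C_1D$;
\item[b)] if the unfiltered trajectory $\hat y$ from $x(t_0)$ has $\hat y(t_*)\le-bD$, then $e^{(r-1)}(t_+)\ge\gamma\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B=7C_0$. Choose $S\ge1$ so that $\mu(S/2)^r/(2\,r!)$ and $A_0S^2/4$ are both at least $4B$. The number $\eps$ is chosen last. In case I, $A\ell^2\ge D/\eps$. Hence $A\ell^2\ge A_0D$ in both cases.

a) If $|t-t_*|\ge S\ell$, every $s\ge t$ has $s-t\ge S\ell/2$ or $|s-t_*|\ge S\ell/2$. At such $t$, \eqref{eq:h2} and \eqref{eq:dip} give
\begin{equation}\label{eq:clear}
\min_{i<r}L^ie^{(i)}(t)\ge-BD\ \Longrightarrow\ h(x(t))\ge BD>a.
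\end{equation}
By continuation, $h>a$ and $\|\bar e\|_L\le3C_0D$ on $[t_0,t_-]$. Since $|e^{(r)}|\le2M$, it follows that $\|\bar e\|_\ell\le C_1D$ on $[t_-,t_+]$, with $C_1$ independent of $\eps$.

In case I, let $\tau=t-t_*\in[S\ell,3L]$ and suppose $h>a$ on $[t_+,t)$. Note that $\rho\tau\le3\ell$. Then \eqref{eq:free2} with $\lambda=\tau$ gives $\|\bar e(t)\|_\tau\le C\ell\tau^{r-1}$. For $s\ge t$ and $q=s-t_*$, this yields $E_t(s)\ge-C\ell q^{r-1}$. There are two ranges of $q$.
\begin{itemize}
\item If $q\le6L$, then $z(s)\ge Aq^2/36$ and $\ell q^{r-1}\le6^{r-3}\eps Aq^2$. The bracket in \eqref{eq:h1} is at least $Aq^2/72\ge D$.
\item If $q>6L$, then $s-t\ge q/2$ and $\ell\le\eps q$. So $\mu(s-t)^r/r!+E_t(s)\ge0$, and the bracket is at least $AL^2\ge D$.
\end{itemize}
By continuation, $h>a$ on $[t_+,t_1]$.

In case II, $|\ddot e|\le2M$ gives $|\bar e|\le CL$ on $[t_0,t_1]$. One-sidedness then gives
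\begin{equation}\label{eq:convex}
L^2\ddot e\ge-L^2(\Lambda|\bar e|+\rho)\ge-C\eps D.
\end{equation}
Hence $L\dot e\ge-2D$ and $e\ge-7D$ on $[t_0,t_1]$, and \eqref{eq:clear} applies on $[t_+,t_1]$.

b) Lemma~\ref{lem:free} gives $|y-\hat y|\le C_0\eps D$ at $t_-$. It also shows that $\hat y-z$ has slope at most $2C_0D/L$ in absolute value. For small $\eps$ we obtain
\[
-BD\le\delta+e(t_-)\le-bD/2,\qquad\delta+e(t_*)=y(t_*)\ge0.
\]

In case I, set $\phi(s)=(\delta+e(t_*+\ell s))/D$. Then $|\phi^{(i)}(-S)|\le B\eps$ for $0<i<r$. Where $h>a$ we have $|\phi^{(r)}|\le\Lambda C_1\ell+\rho\le C\eps$. Also
\[
(z(t_*+\ell s)-\delta)/D\ge\min\{s^2,1\}/\eps.
\]
By \eqref{eq:h1}, for small $\eps$ the function $\phi$ satisfies Lemma~\ref{lem:impulse} with $b/2$ in place of $b$. This proves b).

In case II, $\dot e\ge b\ell/(2S)$ somewhere in $[t_-,t_*]$. By \eqref{eq:convex}, $\dot e(t_+)\ge b\ell/(4S)$ for small $\eps$.
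\end{proof}

We can now state the main result.

\begin{thm}\label{thm:lower}
Let $k\ge0$ be an integer and $\bar w,T_0>0$. Let $\pi$ be Lipschitz, of class $C^{k,1}$ near $0$, with $\pi(0)=0$. Suppose $r\ge3$. There are $c,a_0>0$, depending only on $r,k,M,\beta,\pi,\bar w,T_0$, with the following property.

Let $0<a\le a_0$, $T\ge T_0$ and $\rho\le c\,a^{k/(k+1)}$. For every filter of width $a$ and tolerance $\rho$, there are a $C^k$ command with $|w^{(j)}|\le\bar w$ for $j\le k$, two initial states in $[0,1]\times\{0\}^{r-1}$, and a time $t\le T$ such that
\begin{equation}\label{eq:main}
\begin{gathered}
|x(0)-\tilde x(0)|\le\exp\big(-cTa^{-1/(r(k+1))}\big),\\
|y(t)-\tilde y(t)|\ge c.
\end{gathered}
\end{equation}
The same holds for $r=2$ and $k=0$ if the filter is one-sided.
\end{thm}

\begin{proof}
We follow an interval of initial states, and alternately stretch its image and halve the interval. The command is built in steps. By causality, a step does not alter the earlier part of any trajectory.

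\emph{Constants.} Put
\[
R=8C_0,\qquad Q=4C_0R^{r(k+1)},\qquad b=1/(6C_0Q).
\]
We choose small positive constants $\kappa$, $\sigma$, $L_1$ in this order, each depending on the preceding ones. Put $\eta=\kappa/(12R^{r+k})$, and take the constants of Lemma~\ref{lem:passage} for this $b$ and $A_0=\kappa/2$. To a \emph{level} $L\le L_1$ associate
\[
H=\kappa L^{r+k},\qquad\ell=\sigma L^{k+1},\qquad D=\ell^r\le\sigma^rL^{r+k},
\]
and the rest state $o_L=(H,0,\dots,0)$. Define $L_0$ by $\sigma D(L_0)=a$, that is,
\[
L_0=(a/\sigma^{r+1})^{1/(r(k+1))}.
\]
Take $a_0$ so small that $L_0\le L_1$, and take $c\le\sigma^{r+1}$. Then $a\le\sigma D$ and $\rho L^r\le\sigma D$ at every level $L\ge L_0$.

Let $x_\theta$ be the filtered trajectory from $(H(L_0)+\theta,0,\dots,0)$. For a closed interval $I$, let $d_L$ be the $\|\cdot\|_L$-diameter of $\{x_\theta:\theta\in I\}$ at the current time. Call $I$ \emph{ready at level $L$} if the command is currently the constant $-\pi(o_L)$ and
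\[
\sup_{\theta\in I}\|x_\theta-o_L\|_L\le\eta L^{r+k},\qquad d_L\ge D/Q.
\]
At time zero we start with the command $-\pi(o_{L_0})$, so $I=[0,D(L_0)]$ is ready at level $L_0$.

\emph{The command during a step.} Suppose $I$ is ready at level $L$, and reset the clock to zero. Select a member $\theta\in I$. Let $H+\omega$ be the unfiltered trajectory from its current state under the constant command. On $[0,L]$, Lemma~\ref{lem:free} gives $\|\bar\omega\|_L\le2C_0\eta L^{r+k}$, so $|\omega|\le H/4$. For small $L_1$ there is no saturation, and $\omega^{(r)}=\pi(o_L+\bar\omega)-\pi(o_L)$. Differentiating gives $|\omega^{(j)}|\le C|\bar\omega|\le C\eta L^{k+1}$ a.e.\ for $r\le j\le r+k+1$.

For a target $\zeta$, set
\[
z=\zeta+(1-\chi(t/L))\,\omega,\qquad w=z^{(r)}-\pi(\bar z).
\]
We use two targets:
\begin{align*}
\zeta_{\rm dip}(t)&=\delta+(H-\delta)\,Y((t-t_*)/L),\\
\zeta_{\rm lift}(t)&=H+(H(RL)-H)\,\chi(t/(RL)).
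\end{align*}
Here $\delta=bD\le H/4$ and $t_*\in[2L,3L]$. The function $Y$ is fixed and smooth, with $Y(0)=0$ and $\min\{s^2,1\}\le Y(s)\le1$.

In both cases $|z^{(j)}|\le C\kappa L^{r+k-j}$ for $j\le r+k+1$, with $C$ depending only on $r,k,\pi$. As $\pi(0)=0$, we can fix $\kappa$ so that $|z^{(r)}|\le\mu$, $6\,r!\,\eta\le\mu$, and $|w^{(j)}|\le\bar w$ for $j\le k$. Thus $z$ is a reference starting at the selected state. The command keeps its old constant value near the start of the step and is constant again near the end, so successive steps join smoothly.

\emph{Dip.} Suppose $d_L\le D$. We show that a step of length $5L$ leaves $I$ ready at level $L$ with $d_L>D$.

Take two members at distance at least $D/(2Q)$. By \eqref{eq:poly}, they can be labelled $\theta_1,\theta_2$ so that the current Taylor polynomial of $y_{\theta_2}-y_{\theta_1}$ is at most $-3\delta$ at some $t_*\in[2L,3L]$. Select $\theta_1$ and use $\zeta_{\rm dip}$ with this $t_*$.

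Then \eqref{eq:dip} holds with $A=H/(2L^2)$, and every member has $\|\bar e(0)\|_L\le D$. We have $\ell/L\le\sigma$. For $r\ge3$, $\ell L^{r-3}/A=2\sigma/\kappa$. For $r=2$ and $k=0$, $A=A_0$ and $\Lambda L^3/D=\Lambda L/\sigma^2$. So Lemma~\ref{lem:passage} applies to every member once $\sigma$ and then $L_1$ are small. Part a) and \eqref{eq:free2} give
\[
\|\bar e(5L)\|_L\le2C_0C_1\ell L^{r-1}+C_0\sigma D\le\eta L^{r+k},
\]
and $\bar z(5L)=o_L$.

The member $\theta_1$ has $\bar e(0)=0$. While $h>a$ it satisfies $\|\bar e\|_L\le C_0\sigma D$, and then \eqref{eq:h2} gives $h\ge(b-3C_0\sigma)D>a$. By continuation this bound on $\bar e$ holds for the whole step.

For $\theta_2$, \eqref{eq:free1} gives $\hat y(t_*)\le\delta-3\delta+C_0\Lambda LD\le-bD$. Part b) yields $\|\bar e(t_+)\|_L\ge\gamma\ell L^{r-1}\ge\gamma D/\sigma$. By \eqref{eq:free2}, at time $5L$,
\[
d_L\ge\Big(\frac{\gamma}{2C_0\sigma}-2C_0\sigma\Big)D>D.
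\]

\emph{Lift.} Suppose $d_L>D$ and $L':=RL\le L_1$. We show that a step of length $2L'$ makes $I$ ready at level $L'$.

Select any member and use $\zeta_{\rm lift}$, so that $z\ge3H/4$. Every member has $\|\bar e(0)\|_{L'}\le2\eta L'^{\,r+k}/R$. While $h>a$, \eqref{eq:free2} gives
\[
\|\bar e\|_{L'}\le\tfrac12\eta L'^{\,r+k}+C_0\sigma D(L')\le\eta L'^{\,r+k}=H/12.
\]
Then \eqref{eq:h2} gives $h\ge H/2>a$, so the bound holds for the whole step. Now apply \eqref{eq:free2} to differences of members, with $2\rho$ in place of $\rho$. At the end of the step,
\[
d_{L'}\ge\frac{D}{2C_0}-2C_0R^r\sigma D\ge\frac{D}{4C_0}=\frac{D(L')}{Q}.
\]

\emph{Schedule.} First perform $N=\lfloor T/(10L_0)\rfloor$ rounds at level $L_0$. In each round, dip if $d_{L_0}\le D$, and then replace $I$ by the closed half whose image has the larger diameter. The halves share a point, so this diameter exceeds $D/2$ and $I$ remains ready. No continuity in $\theta$ is needed. The rounds take time at most $T/2$ and leave an interval of length
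\[
2^{-N}D(L_0)\le2^{-T/(10L_0)}.
\]
This gives the first inequality in \eqref{eq:main}.

Next, while $RL\le L_1$, dip if $d_L\le D$ and then lift. The levels grow geometrically, so this takes time at most $6L_1\le T_0/4$. The final level exceeds $L_1/R$. Hence two members now satisfy
\[
|x-\tilde x|\ge c_1:=D(L_1/R)/(2Q),
\]
and $c_1$ does not depend on $a$ or $T$. Keep the command constant from here on. For $\lambda\le\min\{1,T_0/12\}$, \eqref{eq:poly} and $|u-\tilde u|\le2M$ give a time at most $3\lambda$ later at which
\[
|y-\tilde y|\ge c_1\lambda^{r-1}/C_0-2M(3\lambda)^r/r!.
\]
A small fixed $\lambda$ makes the right side a positive constant.
\end{proof}

\begin{remark}\label{rem:local}
The proof uses only initial states that tend to $0$ with $a$. It uses \eqref{eq:pass} only for the constructed commands and only where $|x|\le1$. Those commands have Lipschitz constant $O(a^{-1/r})$ if $k=0$ and $O(1)$ if $k\ge1$.

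This brings in the sampled-data architecture of \cite{source}. Suppose a safe, causal filter holds the sampled nominal input for a period $\Delta t$ whenever the sampled state has $h>a'$. On $|x|\le1$ it satisfies \eqref{eq:pass} with $a=a'+C\Delta t$ and $\rho\le Ca(1+\operatorname{Lip}w)=o(a^{k/(k+1)})$. So Theorem~\ref{thm:lower} applies when $a'$ and $\Delta t$ are small.
\end{remark}

\section{Consequences for Safe Differentiable Predictive Control}

This section shows what can be achieved, and then turns to training and to nonlinear plants.

\subsection{Filters of Optimal Order}

The first filter below solves a QP with one constraint whose bound varies linearly across the annulus. The second runs a virtual copy of the plant, as in model-recovery anti-windup \cite{teel}. Its position is reflected by the Skorokhod map \cite{skorokhod},
\[
\Gamma(f)(t)=f(t)+\max_{0\le s\le t}f(s)^-,
\]
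which is $2$-Lipschitz in the supremum norm.

\begin{thm}\label{thm:upper}
Let $\pi$ be $\Lambda$-Lipschitz. The following bounds hold for every command.
\begin{enumerate}
\item[a)] For $r\ge1$ and $0<a\le1$, the feedback
\begin{equation}\label{eq:ramp}
u=\max\{\un(x,t),\ \beta-(\beta+M)h(x)^+/a\}
\end{equation}
is a one-sided filter of width $a$ and tolerance zero, and
\[
|y(t)-\tilde y(t)|\le e^{(\Lambda+Ca^{-1/r})t}\,|x(0)-\tilde x(0)|.
\]
Here $C=C(r,M)$, and $C=0$ if $r=1$.
\item[b)] For $r=2$ there is a filter of width zero and tolerance zero with
\[
|y(t)-\tilde y(t)|\le2e^{(2+\Lambda)(2t+1/M)}\,|x(0)-\tilde x(0)|.
\]
\end{enumerate}
\end{thm}

\begin{proof}
a) The feedback is locally Lipschitz in $x$, lies in $[-M,M]$, and equals $\un$ where $h\ge a$. It is at least $\beta$ where $h\le0$. So $h$ cannot become negative, and $y\ge0$.

Put $\lambda=a^{1/r}$, $e=y-\tilde y$ and $n=\|\bar e\|_\lambda$. At almost every time, $\dot n$ is the derivative of any term $\lambda^i|e^{(i)}|$ that attains the maximum. If $i<r-1$, then $\dot n\le n/\lambda$. Otherwise we may assume by symmetry that $n=\lambda^{r-1}e^{(r-1)}$. Then \eqref{eq:h} gives
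\[
h(x)-h(\tilde x)\ge n\min_{s\ge0}\Big\{\frac{s^{r-1}}{(r-1)!}-\sum_{i<r-1}\frac{s^i}{i!}\Big\}\ge-C'n,
\]
where $C'=C'(r)\ge0$ and $C'(1)=0$. Hence
\[
u-\tilde u\le\max\{\Lambda|\bar e|,\,2MC'n/a\},
\]
so $\dot n\le(\Lambda+2MC'/\lambda)n$. Gr\"onwall's inequality completes a).

b) Since $h$ increases with $\beta$, it suffices to take $\beta=M$. Then $h(x)=x_0-(x_1^-)^2/(2M)$. Define a virtual state $(q,p)$ on $[0,\infty)$, starting at $x(0)$, by
\[
q=\Gamma\Big(y(0)+\int_0^{\cdot}p\Big),\qquad\dot p=\un((q,p),t).
\]
Picard iteration gives a unique solution, which is causal in $w$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:virtual}
|q(t)-\tilde q(t)|\le2e^{(2+\Lambda)t}|x(0)-\tilde x(0)|.
\end{equation}
Almost everywhere, $\dot q\ge p$, with $\dot q=p$ on $\{q>0\}$ and $\dot q=0$ on $\{q=0\}$. Hence $\dot q=p$ a.e.\ outside $\{q=0,\ p<0\}$. This last set lies in
\[
\mathcal O=\{t:\ p(t)<0,\ h(q(t),p(t))\le0\}.
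\]

Let $J$ be a component of $\{p<0\}$. Where $h(q,p)>0$ in $J$, its time derivative is $p(1-\dot p/M)\le0$. So $\mathcal O\cap J$, if nonempty, is a terminal subinterval of $J$. At its left end $s$ we have $h(q,p)=0$, because $h(q,p)\ge0$ at the left end of $J$. At its right end $s'$, if finite, we have $p=0$ and $0\le q=h(q,p)\le0$. Since $\dot p\le M$, also $s'\ge s+|p(s)|/M$.

Define the actual trajectory as follows. Outside $\mathcal O$, let $x=(q,p)$. From each $s$, apply $u=M$ until $\dot y=0$, and then $u=0$ until $s'$. Braking ends at the origin at time $s+|p(s)|/M\le s'$. So $x=(q,p)$ at both $s$ and $s'$.

We have replaced locally Lipschitz functions on disjoint intervals, keeping the endpoint values and a locally uniform Lipschitz bound. Hence $x$ is locally Lipschitz, even if the intervals accumulate. Outside $\mathcal O$ its derivative agrees a.e.\ with that of $(q,p)$, so it obeys the plant equation with $u=\un(x,t)$. On $\mathcal O$ it obeys the plant equation and $h(x)=0$. Finally, $y\ge0$, and $x(t)$ depends only on $(q,p)|_{[0,t]}$. This is a filter of width zero.

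On $\mathcal O$ we have $\dot y=\min\{p(s)+M(t-s),0\}\ge p$. Where $q>y$ we have $q>0$, so $q-y$ does not increase there. Hence $y\ge q$ at all times, and likewise $\tilde y\ge\tilde q$. Thus $y-\tilde y\le q-\tilde q$ wherever $y=q$.

If instead $y(t)>q(t)$, consider the component of $\{y>q\}$ containing $t$. There $y>0$, so the plant is braking and $\ddot y=M\ge\ddot{\tilde y}$. So $y-\tilde y$ is convex there, and is at most its larger value at the two endpoints, where $y=q$. The right endpoint is at most $t+|\dot y(t)|/M\le2t+1/M$. Now apply \eqref{eq:virtual}, and exchange the two trajectories for the opposite inequality.
\end{proof}

The filter in b) remembers the momentum it has removed. It holds the plant at the boundary until the policy, evaluated at the virtual state, has supplied that momentum. During this wait it may override inputs that are safe. The next result shows that one-sided filters cannot match its sensitivity.

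\begin{cor}\label{cor:law}
Fix $\bar w,T_0>0$ and a Lipschitz $\pi$ with $\pi(0)=0$. Let $\Sigma_*$ be the infimum of $\Sigma$ over filters of width $a$ and tolerance zero, and $\Sigma_+$ the infimum over the one-sided ones. Uniformly for $T\ge T_0$ and small $a>0$:
\begin{enumerate}
\item[a)] if $r\ge3$, both $\log\Sigma_*$ and $\log\Sigma_+$ are $\Theta(Ta^{-1/r})$;
\item[b)] if $r=2$, then $\log\Sigma_+=\Theta(Ta^{-1/2})$ and $\log\Sigma_*\le CT$;
\item[c)] if $r=1$, then $\log\Sigma_*\le\log\Sigma_+\le\Lambda T$.
\end{enumerate}
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:lower} for $k=0$ with Theorem~\ref{thm:upper}. A filter of width zero also has width $a$.
\end{proof}

\subsection{Offline Training Through the Filter}

DPC samples initial states and propagates derivatives backward through each rollout. If the filter is part of the rollout, Theorem~\ref{thm:lower} bounds the second moment of such a derivative from below.

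\begin{cor}
In the setting of Theorem~\ref{thm:lower}, let $y_\theta$ be the filtered output from $(\theta,0,\dots,0)$. For the command and time $t$ given there, either $\theta\mapsto y_\theta(t)$ is not absolutely continuous on $[0,1]$, or
\[
\int_0^1|\partial_\theta y_\theta(t)|^2\,d\theta\ge c^2\exp\big(cTa^{-1/(r(k+1))}\big).
\]
\end{cor}
\begin{proof}
Apply the Cauchy--Schwarz inequality on the interval between the two initial states in \eqref{eq:main}.
\end{proof}

In the first case, pointwise derivatives do not recover the variation of the rollout. Smoothing the filter inside the annulus only leads to the second case.

\subsection{Nonlinear Systems}

Consider a smooth single-input system
\[
\dot\xi=\bm f(\xi)+\bm g(\xi)v,\qquad v\in\mathcal U,\qquad y=\psi(\xi)\ge0,
\]
where $\mathcal U$ is a compact interval. Its safety value is $V(\xi)=\sup_{v(\cdot)}\inf_{t\ge0}y(t)$. Suppose it has an equilibrium $(\xi_*,v_*)$ with $\psi(\xi_*)=0$ and $v_*$ interior to $\mathcal U$. Suppose the relative degree at $\xi_*$ is $r\ge3$ and the zero dynamics are locally asymptotically stable. Near $\xi_*$, let the nominal input be the linearizing feedback for $y^{(r)}=\pi(\bar y)+w$, clipped to $\mathcal U$. Take $\pi$, $k$ and $\bar w$ as in Theorem~\ref{thm:lower}.

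\begin{cor}
For each sufficiently small $T>0$ there are $c,a_0>0$ with the following property. Let $0<a\le a_0$. Suppose a deterministic causal filter keeps $y\ge0$ from every state with $V>0$, and applies the nominal input wherever $V>a$. Then \eqref{eq:main} holds, with $\xi$ in place of $x$, for two initial states near $\xi_*$, some $t\le T$, and some command with $|w^{(j)}|\le\bar w$ for $j\le k$.
\end{cor}
\begin{proof}
Use normal-form coordinates \cite{isidori}: $x=\bar y$ and an internal state driven only by $x$ and itself. Given $x$ with $h(x)>0$, let $p$ be the polynomial minimized in \eqref{eq:h}. The output
\[
y(t)=h(x)+(1-\chi(t))(p(t)-h(x))
\]
starts at $x$ and stays at or above $h(x)$. Its derivatives of order $0$ to $r$ are $O(|x|+\beta)$. An asymptotically stable equilibrium is stable under small persistent perturbations \cite[Ch.~9]{khalil}. So for small $\beta$ and $\xi$ near $\xi_*$, the internal state stays near equilibrium and the required input stays in $\mathcal U$. Hence $V(\xi)\ge h(x)$.

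Fix such a $\beta$ and a small neighborhood of $\xi_*$. Reduce $\bar w$ so that the nominal input is not clipped there, and choose $M\ge\beta$ bounding $|y^{(r)}|$ there. For small $T$, every trajectory starting close to $\xi_*$ remains in this neighborhood on $[0,T]$. Start the internal state at its equilibrium. The $x$-components are then causal filtered trajectories with $\rho=0$. Theorem~\ref{thm:lower} applies by Remark~\ref{rem:local}, and the change of coordinates is absorbed in $c$.
\end{proof}

\section{A Tracking Example}\label{sec:example}

The command in Theorem~\ref{thm:lower} depends on the filter. The underlying mechanism also appears in a fixed task: tracking a safe reference that touches the constraint. Such references are natural, since optimal trajectories under high-order state constraints often meet the boundary at isolated points \cite{jacobson}.

Let $z\ge0$ be smooth and $P$-periodic. Suppose it vanishes exactly on $P\mathbb Z$, with $\ddot z(0)>0$ and $\max|z^{(r)}|<\beta/2$. Use the tracking law
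\[
\un=\sat\big(z^{(r)}-K(x-\bar z)\big).
\]
Let $g$ be its impulse response, defined by $g^{(r)}=-K\bar g$ and $\bar g(0)=(0,\dots,0,1)$.

\begin{thm}\label{thm:periodic}
Suppose $r\ge3$ and $g(P)<0$. There are $c,C>0$ with the following property. Let $0<\nu\le c$ and $\nu\ge C(a+\rho)$. Every filtered trajectory on $[P/2,\infty)$ with
\[
x(P/2)=\bar z(P/2)+\nu\,\bar g(P/2)
\]
reaches $|x-\bar z|\ge c$ within time $C\log\log(1/\nu)$.
\end{thm}
\begin{proof}
Fix a small $\vartheta>0$, and let $\mathcal B(\nu)$ be the closed ball of radius $\vartheta\nu$ about $\nu\bar g(P/2)$. Suppose $\bar e(t_*-P/2)\in\mathcal B(\nu)$ for some $t_*\in P\mathbb Z$, with $\nu$ and $(a+\rho)/\nu$ small. Put $L=\min\{\lambda_0/3,P/10\}$, $t_0=t_*-2L$ and $t_1=t_*+3L$.

By \eqref{eq:h1} with $e=0$, $h(\bar z(t))$ has a positive lower bound on $[t_*-P/2,t_0]\cup[t_1,t_*+P/2]$. Small errors on these intervals therefore satisfy $|e^{(r)}+K\bar e|\le\rho$. It follows that $\|\bar e(t_0)\|_L\le D:=C_2\nu$ for a constant $C_2$. The unfiltered continuation from $t_0$ has
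\[
\hat y(t_*)=\nu g(P)+O(\vartheta\nu+\rho)\le\nu g(P)/2.
\]

Add a small positive multiple of $((s-t_1)^+)^r$ to $z$. The result is a reference on $[t_0,t_1]$ that satisfies \eqref{eq:dip} with $\delta=0$ and a fixed $A>0$. Lemma~\ref{lem:passage} applies with $b=|g(P)|/(2C_2)$. It gives $\nu':=e^{(r-1)}(t_+)\in[\gamma\ell,C_1\ell]$, while the other components of $\bar e(t_+)$ are $O(\ell^2)$. It also gives $h>a$ on $[t_+,t_1]$. Hence
\[
\bar e(t_*+P/2)=\nu'\bar g(P/2)+O(\ell^2)\in\mathcal B(\nu').
\]

There is a fixed $\nu_*>0$ such that, for $\nu\le\nu_*$, these estimates hold and $\nu'\ge\gamma(C_2\nu)^{1/r}\ge\sqrt\nu$. Iterating, the parameter exceeds $\nu_*$ after $O(\log\log(1/\nu))$ periods. At that time $|\bar e|\ge\nu_*(|\bar g(P/2)|-\vartheta)$, which is a positive constant.
\end{proof}

As an instance, take $r=3$, $M=\beta=1$, $z=(1-\cos t)/4$ and $K=(4,6,4)$. The error poles are $-2$ and $-1\pm i$, so the reference is safe and locally exponentially stable without the filter. Here
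\[
g(t)=\tfrac12\big(e^{-2t}+e^{-t}(\sin t-\cos t)\big),\qquad g(2\pi)<0.
\]
For small $a>0$ and $\rho=O(a)$, an initial error of order $a$ therefore grows to a fixed size in $O(\log\log(1/a))$ periods, whatever the filter does in the annulus. Causality was not used, so previewing the reference does not help.

The results have several limitations. Theorem~\ref{thm:lower} concerns the worst command and says nothing about typical ones, and its constants are not optimized. Width is measured by the braking barrier \eqref{eq:h}, so a thin annulus around a much smaller safe set need not have small width. The upper bounds are for continuous-time filters without disturbances. Sharpness of the exponent is proved only for $k=0$.

\section{Conclusion}

For integrator chains with bounded input and a policy equilibrium on the constraint boundary, we determined how worst-case output sensitivity depends on the width of the region in which a safety filter may act. At order one, a thin annulus is compatible with bounded sensitivity. At order two this remains true, but only for filters that sometimes lower the nominal input. From order three on, the best achievable logarithmic sensitivity is $\Theta(Ta^{-1/r})$. A higher-order version of safe DPC must therefore trade late intervention against predictable rollouts. It remains open whether the exponent for smooth commands is sharp, and what can be gained by letting a filter continue to act after the state leaves the annulus.

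\begin{thebibliography}{99}
\bibitem{hsu} K.-C. Hsu, H. Hu, and J. F. Fisac, ``The safety filter: A unified view of safety-critical control in autonomous systems,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol. 7, 2024.
\bibitem{dpc} J. Drgo\v na, A. Tuor, and D. Vrabie, ``Learning constrained parametric differentiable predictive control policies with guarantees,'' \emph{IEEE Trans. Syst., Man, Cybern.: Syst.}, vol. 54, 2024.
\bibitem{chen} Y. Chen, P. Mestres, E. Dall'Anese, and J. Cort\'es, ``Safe policy optimization via control barrier function-based safety filters,'' arXiv:2604.01392, 2026.
\bibitem{suh} H. J. T. Suh, M. Simchowitz, K. Zhang, and R. Tedrake, ``Do differentiable simulators give better policy gradients?'' in \emph{Proc. ICML}, 2022.
\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. ECC}, 2019.
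\bibitem{xiao} W. Xiao and C. Belta, ``Control barrier functions for systems with high relative degree,'' in \emph{Proc. IEEE CDC}, 2019.
\bibitem{breeden} J. Breeden and D. Panagou, ``High relative degree control barrier functions under input constraints,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{mestres} P. Mestres, Y. Chen, E. Dall'Anese, and J. Cort\'es, ``Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles,'' arXiv:2501.09289, 2025.
\bibitem{choi} J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, ``When are safety filters safe? On minimum phase conditions of control barrier functions,'' arXiv:2508.07684, 2025.
\bibitem{mousavi} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Stability margins of CBF-QP safety filters: Analysis and synthesis,'' arXiv:2604.04234, 2026.
\bibitem{source} W. Shaw Cortez, J. Drgo\v na, A. Tuor, M. Halappanavar, and D. Vrabie, ``Differentiable predictive control with safety guarantees: A control barrier function approach,'' arXiv:2208.02319, 2022.
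\bibitem{borquez} J. Borquez, ``Timely activation of safety filters via one-step reachability expansion,'' arXiv:2609.17904, 2026.
\bibitem{nordmark} A. B. Nordmark, ``Non-periodic motion caused by grazing incidence in an impact oscillator,'' \emph{J. Sound Vib.}, vol. 145, 1991.
\bibitem{schatzman} M. Schatzman, ``A class of nonlinear differential equations of second order in time,'' \emph{Nonlinear Anal.}, vol. 2, 1978.
\bibitem{ballard} P. Ballard, ``The dynamics of discrete mechanical systems with perfect unilateral constraints,'' \emph{Arch. Ration. Mech. Anal.}, vol. 154, 2000.
\bibitem{acary} V. Acary, B. Brogliato, and D. Goeleven, ``Higher order Moreau's sweeping process: Mathematical formulation and numerical simulation,'' \emph{Math. Program.}, vol. 113, pp. 133--217, 2008.
\bibitem{teel} A. R. Teel and N. Kapoor, ``The $L_2$ anti-windup problem: Its definition and solution,'' in \emph{Proc. ECC}, 1997.
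\bibitem{skorokhod} A. V. Skorokhod, ``Stochastic equations for diffusion processes in a bounded region,'' \emph{Theory Probab. Appl.}, vol. 6, 1961.
\bibitem{isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{jacobson} D. H. Jacobson, M. M. Lele, and J. L. Speyer, ``New necessary conditions of optimality for control problems with state-variable inequality constraints,'' \emph{J. Math. Anal. Appl.}, vol. 35, 1971.
\end{thebibliography}

\end{document}
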